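# Fixed versus Random Class Sampling Rates for Multi-class to Binary Reduction: Worst-Case Bounds on the Ranking Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly-sampled reduction of Joshi et al. first thins a $K$-class training set, keeping the examples of class $k$ with a fixed probability $\pi_k$. We ask how much could be gained by any other sampler that looks only at labels. We compare distribution-free guarantees on the class-balanced ranking risk, in a Poissonized model with unrestricted learners.

Let the budget be at least of order $\log K$ examples per class, and suppose that some sampler guarantees risk $R^*+\varepsilon$ with a fraction $\delta$ of it. We show that some fixed $\pi$ then guarantees risk $(R^*+\varepsilon)/(1-z^2)$, where $-z-\ln(1-z)=\delta$, up to an arbitrarily small relative error and an additive $O(1/K)$. For $\delta\le0.796$ this factor is exact in the worst case: we construct classes of predictors on which no fixed $\pi$ and no learner does better. At equal budgets the worst-case factor lies between $3.34$ and $3.43$. The winning sampler simply draws $\pi$ at random.

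These classes use the fact that the loss counts ties as errors. A second construction has no ties. It shows that random rates can save a factor of order $r/\varepsilon$ in examples, where $r\le1/2$ bounds the optimal risk and $1/K\lesssim\varepsilon\lesssim r$.

## 1 Introduction

Classification problems with very many classes are often reduced to a single binary problem, whose examples compare the true class of an input with another class. Joshi, Amini, Partalas, Iutzeler and Maximov [1] make this reduction scalable by sampling twice. They keep each example of class $k$ with probability $\pi_k$, and then compare each retained example with $\kappa$ random classes. Using fractional Rademacher complexities [2, 3], they bound the ranking risk of the resulting predictor from above. Such bounds leave open whether a different sampler could do better.

Two lines of work bear on this question. The first compares ways of sampling from a collection of distributions. In survey sampling, concentrating the sample on randomly chosen groups typically increases the variance of an average [4]. In property testing, choosing the source of each draw has been compared with receiving a random source [5], and fixed numbers of draws per source with Poisson numbers [6]. In metalearning, a few examples from the same task can reveal structure shared by all tasks [7]. These works do not give the worst-case cost of a sampler for a supervised learning guarantee.

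The second line transfers guarantees between data models by running a learner on an empirical distribution. The points that the learner has seen are charged an additive error. In the agnostic setting this costs a factor $1/\varepsilon$ in sample size, as in the reduction from transductive to PAC learning [8, 9].

**Contributions.** We compare the first step of [1], with the best possible $\pi$, against all samplers that look only at labels. The comparison concerns the balanced ranking risk, Poissonized counts, and learners that may be improper and inefficient.

- With at least order $\log K$ examples per class, fixed rates lose only a multiplicative factor in risk, plus $O(1/K)$ (Theorem 1).
- This factor cannot be improved when the competing sampler has at most $0.796$ of the budget. At equal budgets it is within 3% of optimal (Theorem 2).
- For excess risk of order $\varepsilon$ on distributions with optimal risk at most $r$, the largest possible saving in examples is of order $r/\varepsilon$. This holds for $1/K\lesssim\varepsilon\lesssim r\le1/2$, above the same logarithmic budget, and even without ties (Theorems 1 and 3).

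We know of no earlier lower bound of this kind. The proofs borrow the resampling idea above, Rado's description of the permutahedron [10], Shamir's secret sharing [11], and the enumerate-then-validate approach to agnostic learning [12].

## 2 Class sampling in the multi-class to binary reduction

Let $\mathcal X$ be a countable input space and $[K]$ the set of classes, with $K\ge2$. As in [1], the loss of a scoring function $g:\mathcal X\times[K]\to\mathbb R$ is

$$e(g,x,y)=\frac1{K-1}\sum_{y'\ne y}\mathbf 1\{g(x,y)\le g(x,y')\}.$$

Given class-conditional distributions $D=(D_1,\dots,D_K)$ and a class $\mathcal G$ of scoring functions, set

$$R_D(g)=\frac1K\sum_{k=1}^K\mathbb E_{x\sim D_k}\,e(g,x,k),\qquad R_D^*=\inf_{g\in\mathcal G}R_D(g).$$

This is the risk under the rebalanced distribution targeted by the sampler of [1]. It is the ordinary risk when the classes are equiprobable.

### 2.1 Label-based samplers

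**Definition 1.** A *label-based sampler* chooses a random vector of counts $(N_1,\dots,N_K)$ without looking at inputs, and then receives $N_k$ independent examples from each $D_k$. Its *rate* is $K^{-1}\sum_k\mathbb EN_k$. It is a *fixed-$\pi$ sampler* if the $N_k$ are independent Poisson variables with deterministic means $\nu_k$. It is a *random-$\pi$ sampler* if those means are first drawn at random.

Thinning a corpus of Poisson size with probabilities $\pi_k$ gives exactly a fixed-$\pi$ sampler. We assume that the corpus is large enough to supply the means requested.

A *learner* sees the retained examples and the sampler's random choices. It may be randomized and may return any scoring function. It is *$\varepsilon$-accurate*, for $\varepsilon\ge0$, if

$$\mathbb E\,R_D(\hat g)\le R_D^*+\varepsilon\qquad\text{for every }D.$$

Since the learner sees the examples themselves, our lower bounds hold for every $\kappa$ and every dyadic feature map $\phi$. Conversely, if $\phi$ is injective, one labeled dyadic pair determines its example. Our positive results then hold with $\kappa=1$.

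### 2.2 What fixed rates always achieve

For $\delta>0$, define

$$\omega(\delta)=1-z^2,\qquad\text{where }z\in(0,1)\text{ solves }-z-\ln(1-z)=\delta .$$

**Theorem 1.** *Let $\mathcal G$ be any class. Suppose that a label-based sampler of rate at most $\delta\nu$ has an $\varepsilon$-accurate learner.*

*(a) For every $\xi>0$ there is $C=C(\delta,\xi)$ such that, if $\nu\ge C\ln K$, some fixed-$\pi$ sampler of rate at most $\nu$ has a learner satisfying, for every $D$,*

$$\mathbb E\,R_D(\hat g)\le\frac{1+\xi}{\omega(\delta)}\,(R_D^*+\varepsilon)+\frac CK .$$

*(b) If $\delta\le1/16$ and $\nu\ge32\ln K$, the same conclusion holds with the bound $(1+16\delta)(R_D^*+\varepsilon)+5/K$.*

All proofs are in the appendix. Here we simulate the competing sampler on the data and combine the rankings from all its possible runs. In each run, a class is weighted by the fraction of its examples that the run has not seen.

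## 3 Limits of fixed sampling rates

### 3.1 The exact factor in risk

Let $\delta_*=0.7968\ldots$ be the positive root of $\delta=1-e^{-2\delta}$, and put

$$\bar\omega(\delta)=\begin{cases}\omega(\delta)&\text{if }\delta\le\delta_*,\\[2pt](1-\delta_*)^2+2\delta_*^2(1-\delta_*)/\delta&\text{if }\delta>\delta_*.\end{cases}$$

**Theorem 2.** *For every $\delta>0$ and $\xi\in(0,1)$ there is $C$ such that, whenever $C\ln K\le\nu\le K/C$, there is a finite class $\mathcal G$ on a finite input space with the following properties.*

*(i) A random-$\pi$ sampler of rate at most $\delta\nu$ has a $0$-accurate learner.*

*(ii) For every fixed-$\pi$ sampler of rate at most $\nu$ and every learner, there is $D$ with $R_D^*\ge1/(\xi K)$ and*

$$\mathbb E\,R_D(\hat g)\ge\frac{1-\xi}{\bar\omega(\delta)}\,R_D^* .$$

Since $KR_D^*$ can be arbitrarily large, no additive term $C/K$ can absorb the gap. The factor $1/\omega(\delta)$ of Theorem 1 is therefore optimal for all $\delta\le\delta_*$.

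| Budget ratio $\delta$ | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| Worst-case factor | 1.17 | 1.44 | 1.95 | 2.60 | between 3.34 and 3.43 |

The construction splits the labeling rule into secret shares, which the inputs carry. Any fixed allocation of the budget can be made to fall just short of revealing the rule. A random allocation succeeds in one of two ways. If many classes contain many distinct shares, a few heavily sampled classes reveal the rule. Otherwise shares repeat often, and the learner memorizes their labels. When it meets a new share, it ranks the lightly sampled classes first.

### 3.2 The saving in examples, without ties

The predictors in Theorem 2 use tied scores, and the hard distributions have small optimal risk. Neither feature is needed for a large saving in examples.

**Theorem 3.** *For every $H\ge1$ there is $C$ such that, whenever $r\le1/2$, $\;C/K\le\varepsilon\le r/C$ and $\nu\ge\ln(r/\varepsilon)$, there is a finite class $\mathcal G$ of scoring functions without ties that has the following properties.*

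*(i) A random-$\pi$ sampler of rate at most $C\nu\varepsilon/r$, with the same expected count in every class, has an $\varepsilon$-accurate learner.*

*(ii) For every fixed-$\pi$ sampler of rate at most $\nu$ and every learner, there is $D$ with $R_D^*\le r$ and $\mathbb E\,R_D(\hat g)\ge R_D^*+H\varepsilon$.*

For $r=1/2$ and $\varepsilon$ of order $1/K$, the saving is of order $K$.

The order $r/\varepsilon$ cannot be exceeded. Suppose that a sampler of rate $\lambda$ has an $\varepsilon$-accurate learner, with $\varepsilon\ge5/K$. Apply Theorem 1(b) with $\delta=\varepsilon/(16(r+\varepsilon))$. It gives a fixed-$\pi$ sampler of rate at most $\max\{16(1+r/\varepsilon)\lambda,\;32\ln K\}$, with excess risk at most $3\varepsilon$ whenever $R_D^*\le r$.

## 4 Conclusion

We determined how much the class sampling step of [1] can be improved, in the worst case, by a sampler that sees only labels. The factor in balanced ranking risk is exact for budget ratios up to $\delta_*$, and it is attained by randomizing $\pi$. The exact factor beyond $\delta_*$ remains open.

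The hard classes are artificial, and our learners are improper. The budgets in Theorems 1 and 2 also exceed the one or two examples per class used in the experiments of [1]. We make no claim about the ten-feature text classifier studied there.

## A Theory Part

Positions in an order are counted from $0$. We use two standard tail bounds. If $X$ has mean $m$ and is either Poisson or a sum of independent Bernoulli variables, then

$$\mathbb P(X\le m/2)\le4/m,\qquad\mathbb P(X\ge j)\le(em/j)^j\quad(j\ge m).\tag{1}$$

A Poisson sample whose mean is a sum can be split at random into independent Poisson samples, one for each summand.

### A.1 Technical Lemmas

**Lemma 1.** *For a random variable $U\ge0$, let $V=\max(U,U')$, where $U'$ is an independent copy of $U$.*

*(a) If $\mathbb EU\le\delta$, then $\mathbb Ee^{-V}\ge\omega(\delta)$.*

*(b) For every $\delta>0$ there are a bounded $U$ of mean $\delta$ and constants $A,B\ge0$ with $A+B=\bar\omega(\delta)$, such that $\mathbb Ee^{-sV}\le A+B/s$ for all $s>0$.*

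*Proof.* (a) Put $b=-\ln(1-z)$, and consider the distribution function $G_*(w)=\min(1,e^{w-b})$ on $[0,\infty)$. Its mean is $b-z=\delta$.

If $U$ has distribution function $G$, then $\mathbb Ee^{-V}=\int_0^\infty e^{-w}G(w)^2\,dw$. For $G_*$ this equals $2e^{-b}-e^{-2b}=\omega(\delta)$. In general,

$$\int e^{-w}(G^2-G_*^2)\ge2\int e^{-w}G_*\,(G-G_*)\ge2e^{-b}\int(G-G_*)=2e^{-b}(\delta-\mathbb EU)\ge0 .$$

The second inequality holds because $e^{-w}G_*=e^{-b}$ on $[0,b]$, while $e^{-w}G_*\le e^{-b}$ and $G\le G_*$ beyond $b$.

(b) First let $\delta\le\delta_*$, which is equivalent to $b\le2z$. Take $U\sim G_*$. Then $V$ has an atom $e^{-2b}$ at $0$ and density $2e^{2(w-b)}$ on $(0,b)$. Set

$$A=\mathbb E[(1-V)e^{-V}],\qquad B=\mathbb E[Ve^{-V}].$$

Then $A+B=\omega(\delta)$, and integration gives $A-e^{-2b}=2e^{-b}(2z-b)\ge0$.

We use a sign-change argument in the manner of [13]. Let $\sigma$ be the signed measure on $[0,\infty)$ given by an atom $A$ at $0$, plus $B$ times Lebesgue measure, minus the law of $V$. By the choice of $A$ and $B$,

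$$\int e^{-w}d\sigma=\int we^{-w}d\sigma=0 .$$

The atom of $\sigma$ is nonnegative. Its density decreases on $(0,b)$ and is positive beyond $b$. Hence, for some $w_1\in[0,b)$, it is nonpositive on $(w_1,b)$ and nonnegative elsewhere.

Let $l$ be the affine function that agrees with the convex function $e^{(1-s)w}$ at $w_1$ and $b$. The difference $e^{(1-s)w}-l(w)$ has the same sign pattern as $\sigma$, so

$$A+B/s-\mathbb Ee^{-sV}=\int\big(e^{(1-s)w}-l(w)\big)e^{-w}\,d\sigma\ge0 .$$

At $\delta=\delta_*$ we have $z=\delta_*$, $A=(1-\delta_*)^2$ and $B=2\delta_*(1-\delta_*)$. For $\delta>\delta_*$, multiply that $U$ by $\delta/\delta_*$. This keeps $A$ and multiplies $B$ by $\delta_*/\delta$. ∎

**Lemma 2** (a form of Rado's theorem [10]). *Suppose that $w\in\mathbb R^K$ satisfies $\sum_{y\in S}w_y\ge\binom{|S|}2$ for every $S\subseteq[K]$. Then there is a random order of $[K]$ in which each $y$ has expected position at most $w_y$.*

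*Proof.* Otherwise, separation gives a vector $c\ge0$ with $\langle c,w\rangle<\langle c,p\rangle$ for the position vector $p$ of every order. Take the order that sorts $c$ decreasingly, and let $S_t=\{y:c_y>t\}$. Then

$$\langle c,w\rangle=\int_0^\infty\sum_{y\in S_t}w_y\,dt\ge\int_0^\infty\binom{|S_t|}2dt=\langle c,p\rangle,$$

a contradiction. ∎

**The common construction.** Call the classes $1,\dots,K_0$ *ordinary*, and any remaining classes *extra*. Fix integers $2\le L,\tau\le K_0$ and a prime $q>K_0$. Let $T=\mathbb F_q\setminus\{0\}$. An input is a tuple

$$x=(a,t,u,v)\in\mathbb Z_{K_0}\times T\times\mathbb Z_{K_0}\times\mathbb F_q^T .$$

Its *tag* is $t$ and its *key* is $(t,u,v)$. The *offset* of an ordinary class $y$ is $(y-a)\bmod K_0$. The *window* of $x$ consists of the $L$ classes whose offset is less than $L$.

A parameter $\theta$ consists of the following, where polynomials have coefficients in the vector space $\mathbb F_q^T$:

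- a secret $F:T\to\{0,\dots,K_0-1\}$, regarded as a vector in $\mathbb F_q^T$;
- a polynomial $Q$ of degree less than $\tau$, with $Q(0)=F$;
- for each ordinary $k$, an integer $n_k\ge0$ and a polynomial $P_k$ of degree at most $n_k$, with $P_k(0)=Q(k)$.

An example $(x,y)$ is *matched* if $y$ is in the window, $u\equiv y+F(t)\pmod{K_0}$ and $v=P_y(t)$. The class and tag of a matched example determine its key, and conversely. Two rounds of interpolation recover $F$ from any $\tau$ classes $k$ that each show $n_k+1$ matched examples with distinct tags.

We measure risk by the *cost*

$$c_D(g)=\frac{K(K-1)}{K_0}R_D(g).$$

For a strict order, this is the sum over classes of the mean position of the true label, divided by $K_0$.

Given a set $S$ of ordinary classes, define $D^\theta$ as follows. For an ordinary class $k$, draw $t$ uniformly, draw the offset of $k$ uniformly from $\{0,\dots,L-1\}$, and set $u=k+F(t)$. Set $v=P_k(t)$ if $k\in S$, and draw $v$ uniformly otherwise. Each extra class is a point mass at a fixed input.

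**Lemma 3.** *Fix $S$ and the degrees $n_k$. Draw $F$ and all nonconstant coefficients independently and uniformly. For a label-based sampler, let $M=\sum_kN_k$, and let $O$ be the number of classes $k\in S$ with $N_k>n_k$. Then every learner satisfies*

$$\mathbb E\,c_{D^\theta}(\hat g)\ge\frac{L-1}2\left(1-\frac{2\,\mathbb EO}{\tau-1}-\frac{\mathbb EM}{q-1}\right).$$

*Proof.* Condition on the random choices of the sampler and the learner, and on the training tags and offsets. Call the $O$ classes above *exposed*. We prove the bound conditionally. We may assume $O\le\tau-2$, since otherwise the bound is negative.

Fix an unexposed ordinary class $y$ and a tag $t$ absent from the training set. We claim that, for a test input of class $y$ with tag $t$, the pair $(u,v)$ is uniform and independent of the training set.

Suppose that $y\in S$, and condition on $F$. The values of $Q$ at $y$ and at the exposed classes are independent and uniform, because these are at most $\tau-1$ nonzero points. The corresponding $P_k$ are therefore independent uniform polynomials. The training and test inputs evaluate $P_y$ at no more than $n_y+1$ distinct points, so these values are independent and uniform. Every remaining class $k\in S$ shows at most $n_k$ values of $P_k$ at nonzero points, and these are independent and uniform whatever $Q$ is.

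Thus the test value $v$ is uniform and independent of the training values of $v$, and their joint law does not depend on $F$. The training values of $u$ involve $F$ only at tags other than $t$. This proves the claim for $y\in S$. For $y\notin S$, the same argument applies with $P_y$ omitted.

Now fix $a$ and a new tag $t$, and let $O_a$ be the number of exposed classes in the window. Given the training set, the other $L-O_a$ classes in the window produce the same distribution of test inputs. At any input, their positions add up to at least

$$\binom{L-O_a}2\ge(L-1)(L/2-O_a),$$

and ties only increase the loss. Each pair $(a,y)$ with $y$ in the window has weight $1/(K_0L)$ in the cost, and $\sum_aO_a=LO$. The cost given a new tag is therefore at least $\frac{L-1}2(1-2O/K_0)$. The tag is new with probability at least $1-M/(q-1)$, and $K_0\ge\tau-1$. ∎

Given a set $\mathcal A$ of examples, let $p_{k,t}$ be the $D_k$-probability that $(x,k)\in\mathcal A$ and $x$ has tag $t$. The *top tags* of class $k$ are the $n_k$ tags with the largest $p_{k,t}$. The *residual* of the class is the sum of $p_{k,t}$ over the other tags.

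**Lemma 4.** *Suppose that class $k$ has residual at least $\beta$ and receives a Poisson number of examples with mean at least $2(n_k+1)/\beta$. With probability at least $1/2$, it shows $n_k+1$ examples in $\mathcal A$ with distinct tags.*

*Proof.* Put $h=n_k+1$. Until $h$ such tags have appeared, each draw gives a new one with conditional probability at least $\beta$. By Chebyshev's inequality, the failure probability is at most $\mathbb P(\mathrm{Poi}(2h)\le h-1)\le2h/(h+1)^2\le1/2$. ∎

### A.2 Proofs

**Proof of Theorem 1.** Let $N_k$ be the counts of the competing sampler. Take $\eta$ small for (a), and $\eta=1/2$ for (b). Set

$$\nu_k=\frac{(1-\eta)\,\mathbb EN_k}\delta+\eta\nu,\qquad n_k=\lfloor(1-\eta)\nu_k\rfloor,\qquad\delta'=\frac\delta{(1-\eta)^2}.$$

The fixed-$\pi$ sampler with means $\nu_k$ has rate at most $\nu$. The assumptions on $\nu$ give $n_k\ge1$ and $\mathbb EN_k/n_k\le\delta'$. In case (a) they also give $n_k\ge\eta^{-2}$.

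By Chernoff's bound, class $k$ receives fewer than $n_k$ examples with probability at most $e^{-\eta^3\nu/2}\le K^{-2}$. At an additive cost of $1/K$ in risk, we may therefore assume that we hold a *pool* of $n_k$ independent examples from each $D_k$. Let $\hat D_k$ be their empirical distribution.

*Simulated runs.* A run executes the competing sampler and learner on $\hat D$, drawing pool indices with replacement. Let $\rho(x,y)$ be one plus the position of $y$ in its output at $x$, with ties broken by a fixed rule. Let $W_y$ be the fraction of the indices of class $y$ that the run never draws.

Given the run's random choices and the examples it draws, the undrawn examples are fresh. Also $\mathbb ER^*_{\hat D}\le R_D^*$. Accuracy on $\hat D$ therefore gives

$$\frac1K\sum_y\mathbb E\big[W_y\,\mathbb E_{x\sim D_y}\rho(x,y)\big]\le\frac1K\sum_y\mathbb E\big[\mathbb E_{x\sim\hat D_y}\rho(x,y)\big]\le(K-1)(R_D^*+\varepsilon)+1.\tag2$$

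*Combining the runs.* Define $a_x(y)=\mathbb E[W_y\rho(x,y)\mid\text{pool}]$, which is a function of the data. For any nonempty $S\subseteq[K]$, the number $\rho(x,y)$ is at least the number of classes of $S$ placed no later than $y$. Hence

$$\sum_{y\in S}W_y\rho(x,y)\ge\frac12\sum_{y,y'\in S}\min(W_y,W_{y'})=\frac12\int_0^1|\{y\in S:W_y>t\}|^2\,dt.$$

Let $Y$ be uniform on $S$, independently of the run. Put $W=W_Y$ and $U=N_Y/n_Y$, and let $(W',U')$ be an independent copy. Their law does not depend on the pool, and $\mathbb EU\le\delta'$. By Jensen's inequality,

$$\sum_{y\in S}a_x(y)\ge\frac{|S|^2}2\int_0^1\mathbb P(W>t)^2\,dt=\frac{|S|^2}2\,\mathbb E\min(W,W').\tag3$$

In case (b), $W\ge1-U$ gives $\mathbb E\min(W,W')\ge1-2\delta'=1-8\delta=:\omega'$.

In case (a), condition on $N_y$. The mean of $W_y$ is $(1-1/n_y)^{N_y}$, which is within $1/(2n_y)$ of $e^{-N_y/n_y}$. Its variance is at most $1/(4n_y)$, because the events that different indices are missed are negatively correlated. Thus $\mathbb E|W-e^{-U}|\le\eta$. Lemma 1(a) now gives $\mathbb E\min(W,W')\ge\omega(\delta')-2\eta=:\omega'$.

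By (3) and Lemma 2, at each $x$ there is a random order in which $y$ has expected position at most $a_x(y)/\omega'$. Our learner outputs these orders. By (2), its expected risk is at most

$$\frac1{\omega'}\Big(R_D^*+\varepsilon+\frac1{K-1}\Big)+\frac1K.$$

Part (a) follows from the continuity of $\omega$, on taking $\eta$ small enough. Part (b) follows from $1/(1-8\delta)\le1+16\delta\le2$. ∎

**Proof of Theorem 2.** Write $\bar\omega=\bar\omega(\delta)\le1$, and take $U,A,B$ from Lemma 1(b). For a small $\eta\le1/7$, put

$$J=32/\eta^2,\qquad L=\lceil2(J^2+3)/\eta\rceil,\qquad d=\lfloor(\bar\omega+7\eta)L/2\rfloor.$$

Then

$$(\bar\omega+6\eta)L/2+J^2+2\le d\le L.\tag4$$

We choose $C$ after these constants, so that $K$, $\nu$ and $K/\nu$ are as large as needed.

Use the common construction with $K_0=K-d$, $\tau=2$ and $q>1+2\nu K/\eta$. Let $g_\theta(x,y)=1$ if $y$ is extra or $(x,y)$ is matched, and let $g_\theta(x,y)=0$ otherwise. The class $\mathcal G$ consists of all $g_\theta$ with

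$$\sum_{k\le K_0}n_k\le(1+3\eta)\nu K_0.\tag5$$

The loss of $g_\theta$ is $d/(K-1)$ on a matched example, and $1$ on an unmatched example of an ordinary class.

*Part (ii).* Given the means $\nu_k$, choose $n_k=\lceil(1+\eta)\nu_k+\eta\nu\rceil$. These degrees satisfy (5) for large $C$. Markov's inequality applied to $(1+\eta)^{N_k}$ gives

$$\mathbb P(N_k>n_k)\le(1+\eta)^{-\eta\nu}\le K^{-2}.$$

Apply Lemma 3 with $S=[K_0]$. It yields a parameter $\theta$ such that $\mathbb Ec_D(\hat g)\ge(1-\eta)(L-1)/2$ for $D=D^\theta$. On this distribution,

$$d\le\min_{g\in\mathcal G}c_D(g)\le d+d^2/K_0\le d+1.$$

The ratio of the learner's risk to $R_D^*$ is therefore at least

$$\frac{(1-\eta)(L-1)}{(\bar\omega+7\eta)L+2},$$

which tends to $1/\bar\omega$ as $\eta\to0$. Moreover, $R_D^*\ge d/(2K)\ge1/(\xi K)$ for small $\eta$.

*Part (i): the sampler.* Put $\mu=(1-\eta)\nu$ and $\Lambda=36\nu/\eta^2$. Independently for each ordinary class $k$, do the following.

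1. Draw a copy $U_k$ of $U$, and take $\mathrm{Poi}(\mu U_k)$ *memory* examples.
2. With probability $J/K_0$, mark the class and take $\mathrm{Poi}(\Lambda)$ further *decoding* examples.

This is a random-$\pi$ sampler. Its rate is at most $\mu\delta+J\Lambda/K\le\delta\nu$.

*The learner.* For each marked class, fit the polynomial of least degree through the pairs $(t,v)$ of its decoding examples. Skip the class if there is no such polynomial. Each pair of fitted classes gives at most one candidate $F'$ for the secret, by linear interpolation of their constant terms. The expected number of candidates is at most $J^2$.

At an input $x$, list the classes in the following order, omitting those already listed.

1. The classes in the window that equal $u-F'(t)$ for some candidate $F'$.
2. The classes in the window that have a memory example with the key of $x$.
3. The rest of the window, by increasing $U_k$, with ties broken uniformly at random.
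4. The extra classes.
5. All other classes, in uniformly random order.

*Unmatched examples.* Fix any $D$ and any $g_\theta\in\mathcal G$. Let $\zeta$ be the probability of an unmatched example, averaged over the ordinary classes. Then $c_D(g_\theta)\ge d+\zeta(K_0-1)$.

Let $c_m\le L$ be the contribution of matched examples to the learner's expected cost. Unmatched examples of ordinary classes contribute at most $\zeta(2L+K_0/2)$. The extra classes contribute at most $2Ld/K_0\le1$. For large $K$ it follows that

$$\mathbb Ec_D(\hat g)-c_D(g_\theta)\le c_m+1-d-\zeta K_0/4.$$

This is nonpositive if $\zeta\ge4L/K_0$. It remains to show that $c_m\le d-1$ when $\zeta<4L/K_0$. In that range, $\nu\le K/C$ gives $J\Lambda\zeta\le\eta$ and $\mu\delta\zeta\le1$. Define top tags and residuals with $\mathcal A$ the set of matched examples.

*Case 1: the average residual is at least $\eta$.* At least $\eta K_0/2$ classes have residual at least $\eta/2$. By (5), at most $\eta K_0/4$ classes have $n_k>8\nu/\eta$. Lemma 4 therefore applies to at least $\eta K_0/4$ classes whenever they are marked.

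The number of marked classes that show $n_k+1$ distinct matched tags thus has mean at least $\eta J/8=4/\eta$. By (1), it is at least two with probability at least $1-\eta$. The decoding sample contains an unmatched example with probability at most $J\Lambda\zeta\le\eta$. So $F$ is a candidate with probability at least $1-2\eta$, and (4) gives

$$c_m\le J^2+2\eta L\le d-1.$$

*Case 2: the average residual is less than $\eta$.* The first group of the ranking contributes at most $J^2$ to $c_m$. A wrong class in the second group must come from an unmatched memory example. There are $\mu\delta K_0\zeta$ of these in expectation, and matched test examples with a given key have weight at most $1/K_0$. So the second group contributes at most $\mu\delta\zeta\le1$.

Now take a matched test example of class $k$ and tag $t$. The third group matters only if class $k$ has no memory example with this key. Given the $U$'s, this has probability at most $e^{-\mu p_{k,t}U_k}$. For another class $k'$ in the window, write $k'\prec k$ if $k'$ comes first in the order by increasing $U$. By symmetry,

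$$\mathbb E\big[\mathbf 1\{k'\prec k\}\,e^{-\mu p_{k,t}U_k}\big]=\tfrac12\,\mathbb Ee^{-\mu p_{k,t}V}.$$

Lemma 1(b) gives $p\,\mathbb Ee^{-\mu pV}\le Ap+B/\mu$ for all $p\ge0$. Apply this to the top tags, whose number is bounded by (5), and use $\mathbb Ee^{-\mu pV}\le1$ for the other tags. The third group contributes at most

$$\frac L2\cdot\frac1{K_0}\sum_{k,t}p_{k,t}\,\mathbb Ee^{-\mu p_{k,t}V}\le\frac L2\Big(A+B\,\frac{1+3\eta}{1-\eta}+\eta\Big)\le\frac L2(\bar\omega+6\eta).$$

By (4), again $c_m\le d-1$. The learner is therefore $0$-accurate. ∎

**Proof of Theorem 3.** Put

$$\beta=\frac1{54H},\quad\ell=\lfloor r(K-1)\rfloor,\quad s=\lceil8H\varepsilon(K-1)\rceil,\quad\gamma=\frac s\ell,\quad n=\lceil100\nu\rceil,\quad\tau=\lceil\gamma K\rceil+1.$$

For $C$ large enough,

$$\frac\varepsilon r\le\gamma\le\frac{18H\varepsilon}r\le\frac{\beta^2}2,\qquad16\le\tau\le2\gamma K,\qquad3\beta s+2\le\varepsilon(K-1).\tag6$$

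Use the common construction with $K_0=K$, $L=2\ell$, all $n_k=n$, and $q>1+16\nu K/\gamma$. Here $c_D=(K-1)R_D$.

Call an example *valid* if it is matched and its offset is at least $\ell$. Let $g_0$ order the classes by offset. Let $g_\theta$ be the same order, except that the valid label, if there is one, moves up $s$ places. The class $\mathcal G=\{g_\theta\}$ has no ties.

*Part (ii).* Let $S=\{k:\nu_k\le2\nu\}$, so that $|S|\ge K/2$. Under $D^\theta$, no wrong label is ever promoted, and half of the mass of each class in $S$ is valid. Hence

$$c_{D^\theta}(g_\theta)\le(L-1)/2-s/4.$$

In particular, $R^*_{D^\theta}\le r$.

For $k\in S$, inequality (1) and $n\ge\ln(1/\gamma)$ give

$$\mathbb P(N_k>n)\le(e/50)^{n+1}\le16^{-(n+1)}\le\gamma^2/32.$$

Both error terms in Lemma 3 are then at most $\gamma/16$. So for some $\theta$, the learner's expected cost is at least $(L-1)/2-s/8$. Its excess risk is at least $s/(8(K-1))\ge H\varepsilon$.

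*Part (i): the sampler.* Put

$$\mu=2\gamma n/\beta^2\le n,\qquad f=4\tau/(\beta K)\le1,\qquad\Lambda=2(n+1)/\beta,\qquad m=8f\Lambda K.$$

Every class receives $\mathrm{Poi}(\mu)$ memory examples and $\mathrm{Poi}(m/(\beta K))$ validation examples. Independently with probability $f$, it also receives $\mathrm{Poi}(\Lambda)$ decoding examples. The rate is $O(\gamma n/\beta^3)$, which is at most $C\nu\varepsilon/r$.

*The learner.* It makes up to two guesses at each input. The first is the label of a uniformly chosen memory example with the same key.

For the second, it considers every subset of the decoding sample made of $\tau$ classes, each with $n+1$ examples of distinct tags. Interpolation gives at most one candidate $F'$ per subset. The *score* of $F'$ is the number of validation examples with offset at least $\ell$ and $y=u-F'(t)$. The second guess is $u-\hat F(t)$, where $\hat F$ is a candidate of largest score.

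The learner moves its guesses to the top of the order $g_0$.

*Reduction to guessing.* Fix $D$ and $\theta$, and let $\alpha$ be the probability of a valid example, averaged over classes. Then $c_D(g_\theta)\ge c_D(g_0)-s\alpha$.

Call a test example a *hit* if its offset is at least $\ell$ and one of the guesses is its label. The learner places the true label at a position no larger than its offset plus $2-\ell\,\mathbf 1\{\text{hit}\}$. Therefore

$$\mathbb Ec_D(\hat g)-c_D(g_\theta)\le s\alpha+2-\ell\,\mathbb P(\text{hit}).$$

By (6), it suffices to show that $\mathbb P(\text{hit})\ge\gamma$ whenever $\alpha>3\beta$. Define top tags and residuals with $\mathcal A$ the set of valid examples.

*Case 1: fewer than $\beta K$ classes have residual at least $\beta$.* The average residual is then less than $2\beta$. So the at most $nK$ top pairs $(k,t)$ satisfy $\sum p_{k,t}\ge\beta K$.

Let $w_{k,t}$ be the probability of the key determined by $(k,t)$, summed over all classes. These keys are distinct, so $\sum w_{k,t}\le K$. If $p_{k,t}>0$, the first guess at this key equals $k$ with probability at least

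$$(1-e^{-\mu w_{k,t}})\frac{p_{k,t}}{w_{k,t}}\ge\frac{\mu p_{k,t}}{1+\mu w_{k,t}}.$$

Summing over the top pairs and applying the Cauchy–Schwarz inequality,

$$\mathbb P(\text{hit})\ge\frac\mu K\sum\frac{p_{k,t}^2}{1+\mu w_{k,t}}\ge\frac{\mu\beta^2}{n+\mu}\ge\gamma .$$

*Case 2: at least $\beta K$ classes have residual at least $\beta$.* Define the *accuracy* of $F'$ as the probability that a test example has offset at least $\ell$ and $y=u-F'(t)$. The score of $F'$ is Poisson, with mean $m/\beta$ times its accuracy. Each of the following events has probability at most $1/8$.

- *$F$ is not a candidate.* By Lemma 4, the number of classes that show $n+1$ distinct valid tags has mean at least $\beta Kf/2=2\tau$. Apply (1) with $\tau\ge16$.
- *The decoding sample has more than $m$ examples.* This is Markov's inequality.
- *$F$ scores at most $m$.* Its accuracy is at least $\alpha$, so its mean score is at least $3m$. Apply (1), noting that $m\ge1024$.
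- *The decoding sample has at most $m$ examples, and some candidate of accuracy below $2\gamma$ scores at least $m$.* There are then at most $2^m$ candidates, independent of the validation sample. Since $2\gamma\le\beta/12$, inequality (1) bounds the probability by $2^m(e/12)^m\le2^{-m}$.

With probability at least $1/2$, none of these events occurs, and then $\hat F$ has accuracy at least $2\gamma$. Hence $\mathbb P(\text{hit})\ge\gamma$, and the learner is $\varepsilon$-accurate. ∎
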